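# COMPARISONS ARE ALL YOU NEED WHEN EVALUATIONS CONVERGE FAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For several classes of smooth functions, algorithms that only compare function values are known to be about as efficient as algorithms that evaluate them. We ask whether this follows from a general principle. We answer the question for global minimization over arbitrary classes of Lipschitz functions that are closed under convex combinations and negation. If some deterministic algorithm reaches accuracy $\epsilon$ with $m$ evaluations, then $\tilde O(m)$ comparisons reach accuracy $\tilde O(\sqrt m\,\epsilon)$, with no dependence on the dimension $n$. If the algorithm is randomized, then $\tilde O(nm)$ comparisons reach accuracy $\tilde O(\sqrt n\,m\epsilon)$. Both powers of $m$ in the accuracy are optimal. Consequently, an evaluation complexity of $\mathrm{poly}(n)\,\epsilon^{-r}$ guarantees a polynomial comparison complexity exactly when $r<2$ in the deterministic case, and exactly when $r<1$ in the randomized case. At both thresholds, an explicit class of smooth functions requires $\Omega(2^n)$ comparisons.

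## 1 INTRODUCTION

Derivative-free optimization is usually studied with an oracle that returns function values. In preference-based learning, the feedback only says which of two candidates is better. Zhang & Li (2024) showed that, for minimizing smooth convex functions and for finding stationary points, this weaker feedback gives the same dependence on the dimension as the best known methods with evaluations. They proposed that comparisons are all one needs for optimizing smooth functions.

Each such match has been obtained by designing a comparison algorithm and then checking its cost against a known bound. In this paper, we ask whether the match is automatic: *does the mere existence of an efficient algorithm with evaluations imply one with comparisons?* Direct simulation is impossible, because $f$ and $\phi\circ f$ have the same comparisons for every strictly increasing $\phi$.

Let $X\subset\mathbb R^n$ be compact and convex, and let $\mathcal F$ be a known nonempty class of functions on $X$. For an unknown $f\in\mathcal F$, the *comparison oracle* returns

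$$O_f^{\mathrm{Comp}}(x,y)=\begin{cases}1&\text{if } f(x)\ge f(y),\\ -1&\text{if } f(x)\le f(y),\end{cases}\tag{1}$$

with either answer allowed at equality. We use the following conventions.

- A point $x\in X$ is *$\epsilon$-optimal* if $f(x)\le \min_X f+\epsilon$. An algorithm *reaches accuracy $\epsilon$* if it returns such a point for every $f\in\mathcal F$, with probability at least $2/3$ if it is randomized.
- The class $\mathcal F$ is *balanced* if it is a convex set and $\mathcal F=-\mathcal F$. Its members may be nonconvex. Any class defined by upper bounds on norms or seminorms is balanced. Examples are the $L$-smooth functions, the $\rho$-Hessian Lipschitz functions, and the $\ell_1$-bounded combinations of a dictionary.
- The set $X$ has diameter at most $1$, every $f\in\mathcal F$ is $1$-Lipschitz, and $0<\epsilon\le1/2$. Other diameters and Lipschitz constants are handled by rescaling, and enter Theorems 2 and 3 only through logarithms.

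We prove the following for balanced classes.

- Theorem 1 bounds the number of comparisons nearly linearly in an eluder dimension of $\mathcal F$, with no further dependence on $n$.
- Theorem 2 turns $m$ deterministic evaluations at accuracy $\epsilon$ into $\tilde O(m)$ comparisons at accuracy $\tilde O(\sqrt m\,\epsilon)$.
- Theorem 3 turns $m$ randomized evaluations at accuracy $\epsilon$ into $\tilde O(nm)$ comparisons at accuracy $\tilde O(\sqrt n\,m\epsilon)$.
- Theorem 4 shows that the losses $\sqrt m$ and $m$ are necessary up to logarithms, even for smooth functions and with any fixed polynomial number of comparisons.

In short, **comparisons are all you need when evaluations converge fast enough**. Table 1 gives the resulting exchange rates. Its exponents of $M$ in the power-law rows are optimal. All our comparison algorithms are deterministic, while our lower bounds hold for randomized ones. We count queries only, and do not restrict the computation between them.

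**Table 1.** Comparisons sufficient for accuracy $\epsilon$ (Corollary 1). "Exponential" means that $\Omega(2^n)$ comparisons can be necessary with $M=O(n^3)$ and constant $\epsilon$.

| Evaluations sufficient for each accuracy $\eta\le\epsilon$ | Deterministic evaluations | Randomized evaluations |
|---|---|---|
| $M\log^c(1/\eta)$ | $\tilde O(M)$ | $\tilde O(nM)$ |
| $M(\epsilon/\eta)^r,\ 0\le r<1$ | $\tilde O(M^{2/(2-r)})$ | $\tilde O((nM)^{1/(1-r)})$ |
| $M(\epsilon/\eta)^r,\ 1\le r<2$ | $\tilde O(M^{2/(2-r)})$ | exponential |
| $M(\epsilon/\eta)^r,\ r\ge2$ | exponential | exponential |

Earlier guarantees for comparisons mostly concern particular classes. These include the stochastic three points method (Bergou et al., 2020), accelerated convex optimization (Richtárik & Mahran, 2026), stationary points under higher-order smoothness (Wang et al., 2026), and convex preferences without an objective (Scheinberg & Xiong, 2026). For global optimization, Malherbe & Vayatis (2016) study ranking-based search. Kayal et al. (2025) study kernel classes with noisy preferences, whose probabilities carry information about value differences.

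The closest general result is due to Cohen-Addad et al. (2025), building on Kane et al. (2017). They minimize a linear function over a finite set $\mathcal P$ of conic dimension $k$ with $O(k\log k\log|\mathcal P|)$ comparisons. For a net of an $n$-dimensional ball, $\log|\mathcal P|$ is at least of order $n$. Theorem 1 removes this factor on convex domains and allows infinite-dimensional classes.

Questions of this type have a long history in information-based complexity. For balanced classes, Wasilkowski (1984) related optimization to approximation, and Krieg et al. (2024) bound the advantage of adaptivity and randomization for linear problems. Square-root losses also arise in greedy approximation (DeVore et al., 2013) and in misspecified linear bandits (Lattimore et al., 2020). These works do not treat comparisons. To our knowledge, the worst-case gap between comparisons and evaluations over balanced classes has not been determined before.

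**Techniques.** Bisection finds a near-tie $f(p)\approx f(q)$. This is a linear equation in $f$, obtained without learning any value. The difficulty is to ensure that the equation is new, since we cannot predict where the tie will occur. We use triangles: whichever vertex has the middle value is tied with a point of the opposite side. If every vertex is far from its opposite side, in the pseudometric describing our remaining uncertainty, then every outcome is informative.

Our key observation is that once no such triangle remains, the whole domain consists of $O(1/\alpha)$ clusters of radius $3\alpha$ in this pseudometric, whatever its dimension. Here $\alpha$ is the working accuracy. We then search the cluster centers with an approximate version of the sieve of Cohen-Addad et al. (2025).

If this algorithm runs for long, a standard determinant argument shows that $\mathcal F$ contains a large ellipsoid of functions that no low-dimensional subspace approximates. This defeats deterministic evaluations through the zero-function argument of Bakhvalov (1971). Against randomized evaluations, we draw a signal from an optimal design (Kiefer & Wolfowitz, 1960) and hide it in Gaussian noise, in the spirit of Heinrich (1992) and Arias-Castro et al. (2013). For the matching lower bound, we write a sketch of the minimizer's location into a monotone part of $f$, where evaluations can read it and comparisons cannot.

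**Open questions.**

- Can the factors of $n$ in Theorem 3 be removed? Our lower bound settles only the powers of $m$.
- Which additional assumption gives a transfer theorem for one-sided classes, such as convex functions? Proposition 1 shows that some assumption is needed.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $[x,y]$ for a segment, $\mathbb B_R(x)$ for a closed ball, $e_j$ for a standard basis vector, and $t_+=\max\{t,0\}$. The symbol $\log$ has base $2$. The notation $\tilde O$ hides polylogarithmic factors in the displayed quantities and in $1/\epsilon$. Query counts are worst-case, and randomized algorithms are measurable. Merge sort works with (1) even at ties, since every answer is a true weak inequality.

## 2 GLOBAL OPTIMIZATION BY TIES

We first show how to find a tie.

**Lemma 1.** *If $f(x)\le f(y)\le f(z)$ and $0<\tau\le1$, then Algorithm 1 returns $q\in[x,z]$ with $|f(q)-f(y)|\le\tau$, using $\lceil\log(1/\tau)\rceil$ comparisons.*

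> **Algorithm 1:** Tie$(x,y,z,\tau)$
> 1. Repeat $\lceil\log(1/\tau)\rceil$ times: let $w=(x+z)/2$. If $O_f^{\mathrm{Comp}}(w,y)=1$, set $z\leftarrow w$. Otherwise set $x\leftarrow w$.
> 2. Return $x$.

*Proof.* Each step preserves $f(x)\le f(y)\le f(z)$. At the end, $f(z)-f(x)\le\|z-x\|\le\tau$. □

From now on $\mathcal F$ is balanced, so $0\in\mathcal F$. Fix $\alpha>0$. For a sequence of pairs $P=((p_1,q_1),\dots,(p_j,q_j))$, define

$$\mathcal F_P=\Big\{g\in\mathcal F:\sum_{i\le j}\big(g(p_i)-g(q_i)\big)^2\le\alpha^2\Big\},\qquad d_P(x,y)=\sup_{g\in\mathcal F_P}|g(x)-g(y)|.$$

Then $d_P$ is a pseudometric with $d_P(x,y)\le\|x-y\|$. Call $P$ *independent* if $d_{P_{<i}}(p_i,q_i)>\alpha$ for every $i$, where $P_{<i}$ consists of the first $i-1$ pairs. Let $E(\alpha)$ be the supremum of the lengths of independent sequences. This is a version, for differences of values, of the eluder dimension of Russo & Van Roy (2013).

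Call three points of $X$ a *fat triangle* if each has $d_P$-distance greater than $\alpha$ from every point of the segment joining the other two.

**Lemma 2.** *Let $\alpha\le1$. If there is no fat triangle, then some $Y\subseteq X$ with $|Y|\le8/\alpha$ has the property that every point of $X$ is within $d_P$-distance $3\alpha$ of $Y$.*

*Proof.* Let $Y\subseteq X$ consist of $N\ge3$ points with pairwise $d_P$-distances greater than $3\alpha$. Say that a pair of points of $Y$ *covers* $y\in Y$ if its segment contains a point $w$ with $d_P(y,w)\le\alpha$. If one pair covers distinct points $y,y'$ through $w,w'$, then

$$\|w-w'\|\ge d_P(w,w')>3\alpha-2\alpha=\alpha .$$

A segment has length at most $1$, so a pair covers at most $1/\alpha+1$ points. Since no triangle is fat, every triple in $Y$ contains a pair that covers its third point. Hence

$$\binom N3\le\binom N2\Big(\frac1\alpha+1\Big),$$

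which gives $N\le3/\alpha+5\le8/\alpha$. A separated set $Y$ of maximum size therefore exists, and by maximality it has the required property. □

It remains to search $Y$. Scanning it could cost $8/\alpha$ comparisons. The next lemma reduces this dependence to a logarithmic one.

**Lemma 3.** *Let $k\ge\max\{1,E(\alpha)\}$ be an integer, and let $Y\subseteq X$ be nonempty with $|Y|\le N$, where $N\ge2$. Then Algorithm 3 returns $y\in Y$ with $f(y)\le\min_Yf+\alpha$, using $O(k\log^3N)$ comparisons.*

Algorithm 3 and the proof of Lemma 3 are given in Appendix A.

**Theorem 1.** *Let $\mathcal F$ be balanced, let $0<\alpha\le1$, and let $k\ge\max\{1,E(\alpha)\}$ be an integer. Then Algorithm 2 reaches accuracy $4\alpha$ with $O(k\log k+k\log^3(2/\alpha))$ comparisons.*

> **Algorithm 2:** Triangle-Search$(\alpha,k)$
> 1. Let $P$ be the empty sequence.
> 2. While there is a fat triangle for $d_P$:
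>    - Sort its vertices so that $f(x)\le f(y)\le f(z)$.
>    - Set $q\leftarrow\mathrm{Tie}(x,y,z,\alpha/\sqrt k)$ and append $(y,q)$ to $P$.
> 3. Take $Y$ from Lemma 2 and return Sieve$(Y)$.

*Proof.* Since the triangle is fat and $q\in[x,z]$, each new pair satisfies $d_P(y,q)>\alpha$ just before it is appended. So $P$ stays independent, and the loop has at most $k$ rounds. Each round costs $O(\log(2k/\alpha))$ comparisons.

By Lemma 1, each pair contributes at most $\alpha^2/k$ to the sum defining $\mathcal F_P$ when $g=f$. Thus $f\in\mathcal F_P$, and Lemma 2 gives $\min_Yf\le\min_Xf+3\alpha$. Lemma 3 with $N=8/\alpha$ completes the proof. □

## 3 FROM EVALUATIONS TO COMPARISONS

In this section, we study the following problem.

**Problem 1** (Transfer to comparisons). *We are given a balanced class $\mathcal F$, together with the promise that some algorithm reaches accuracy $\epsilon$ on $\mathcal F$ with $m\ge1$ exact, adaptively chosen evaluations. The goal is to minimize an unknown $f\in\mathcal F$ using only the oracle (1).*

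Section 3.1 treats a deterministic promised algorithm, and Section 3.2 a randomized one. Both proofs use only that an evaluation is linear in $f$. They therefore also apply if the promised algorithm measures partial derivatives or any other linear functionals.

Both proofs bound $E(\alpha)$ through the following lemma.

**Lemma 4.** *Suppose $E(\alpha)\ge k\ge1$. Then there is a $\sqrt k$-Lipschitz map $\Phi\colon X\to\mathbb R^k$ with the following properties, where $T=\{\Phi(x)-\Phi(y):x,y\in X\}$.*

1. *The function $f_w=\langle w,\Phi(\cdot)\rangle$ belongs to $\mathcal F$ whenever $\|w\|\le1/\sqrt k$.*
2. *If a subspace $W\subseteq\mathbb R^k$ satisfies $7\dim W\cdot\ln(1+k^2/\alpha^2)\le k$, then $\mathrm{dist}(t,W)>\alpha/2$ for some $t\in T$.*

*Proof.* Take an independent sequence of length $k$. For each $j$, choose $g_j\in\mathcal F_{P_{<j}}$ with $|g_j(p_j)-g_j(q_j)|>\alpha$, and put $\Phi=(g_1,\dots,g_k)$. The first property holds because $\|w\|_1\le1$ and $\mathcal F$ is balanced.

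Let $a_j=\Phi(p_j)-\Phi(q_j)\in T$ and $A_j=\alpha^2I+\sum_{i<j}a_ia_i^\top$. By the choice of $g_j$, we have $e_j^\top A_je_j\le2\alpha^2$ and $|\langle e_j,a_j\rangle|>\alpha$. The Cauchy–Schwarz inequality gives $a_j^\top A_j^{-1}a_j>1/2$. Therefore

$$\det(A_{k+1}/\alpha^2)=\prod_{j\le k}\big(1+a_j^\top A_j^{-1}a_j\big)>(3/2)^k .$$

Suppose that every $a_j$ is within $\alpha/2$ of $W$. Apply Hadamard's inequality in an orthonormal basis adapted to $W\oplus W^\perp$. Since $\|a_j\|^2\le k$,

$$\det(A_{k+1}/\alpha^2)\le\Big(1+\frac{k^2}{\alpha^2}\Big)^{\dim W}\exp\Big(\sum_{j\le k}\frac{\mathrm{dist}(a_j,W)^2}{\alpha^2}\Big)\le e^{k/7+k/4}.$$

This is a contradiction, because $1/7+1/4<\ln(3/2)$. □

### 3.1 Deterministic evaluations

**Theorem 2.** *If the algorithm promised in Problem 1 is deterministic, then Algorithm 2 reaches accuracy $O\big(\epsilon\sqrt{m\log(m/\epsilon)}\big)$ with $O(m\log^4(m/\epsilon))$ comparisons. The implied constants are absolute.*

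*Proof.* Let $k$ be the least positive integer with $k\ge7m\ln(1+k/\epsilon^2)$, so that $k=O(m\log(m/\epsilon))$. Put $\alpha=4\epsilon\sqrt k$. If $\alpha>1$, every point has the claimed accuracy. Otherwise, by Theorem 1, it suffices to show that $E(\alpha)<k$.

Suppose not, and take $\Phi$ from Lemma 4. Run the promised algorithm on the zero function. Let $x_1,\dots,x_m$ be its queries and $x_0$ its output, and let $W=\mathrm{span}\{\Phi(x_1),\dots,\Phi(x_m)\}$. By Lemma 4, some $t=\Phi(x)-\Phi(y)$ has distance greater than $\alpha/2$ from $W$. Let $w$ be the projection of $t$ onto $W^\perp$, rescaled to norm $1/\sqrt k$.

Both $f_w$ and $-f_w$ lie in $\mathcal F$ and vanish at $x_1,\dots,x_m$. The algorithm therefore returns $x_0$ on both, which forces $\max f_w-\min f_w\le2\epsilon$. However,

$$f_w(x)-f_w(y)=\frac{\mathrm{dist}(t,W)}{\sqrt k}>\frac{\alpha}{2\sqrt k}=2\epsilon,$$

a contradiction. □

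### 3.2 Randomized evaluations

Against a randomized algorithm, we cannot make $f_w$ vanish at the queries. Making it small there does not suffice either, since evaluations are exact. We instead mask it with Gaussian noise. The noise must also fit inside $\mathcal F$, and this costs a second square root.

**Theorem 3.** *If the algorithm promised in Problem 1 is randomized, then Algorithm 2 reaches accuracy $O\big(\sqrt n\,m\epsilon\log^2(nm/\epsilon)\big)$ with $O(nm\log^5(nm/\epsilon))$ comparisons. The implied constants are absolute.*

The proof of Theorem 3 is given in Appendix B.

### 3.3 Exchange rates

The loss in accuracy can be offset by invoking the promise at a finer accuracy, provided the number of evaluations grows slowly enough.

**Corollary 1.** *For $M\ge1$ and fixed $r,c\ge0$, the upper bounds in Table 1 hold for every balanced class.*

*Proof.* For the power-law rows, invoke the promise at $\eta=\epsilon/R$, with $m=\lfloor MR^r\rfloor$. Below, $C$ is a sufficiently large constant depending only on $r$ or $c$.

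In the deterministic case, let $\Lambda=\log(M/\epsilon)$ and $R=(CM\Lambda)^{1/(2-r)}$. Theorem 2 gives accuracy

$$O\Big(\epsilon\sqrt{MR^{r-2}(\Lambda+\log C)}\Big)\le\epsilon$$

with $\tilde O(MR^r)=\tilde O(M^{2/(2-r)})$ comparisons.

In the randomized case, let $\Lambda=\log(nM/\epsilon)$ and $R=(C\sqrt nM\Lambda^2)^{1/(1-r)}$. Theorem 3 gives accuracy

$$O\big(\epsilon\sqrt n\,MR^{r-1}(\Lambda+\log C)^2\big)\le\epsilon$$

with $\tilde O(nMR^r)\le\tilde O((nM)^{1/(1-r)})$ comparisons.

For the first row, use $\eta=(\epsilon/M)^C$ and $\eta=(\epsilon/(nM))^C$, respectively. □

We give two examples.

*Polynomials.* Consider the polynomials of degree at most $p$ that are bounded by $1$ in absolute value on the unit ball. They are $p^2$-Lipschitz there (Kellogg, 1928), and $D=\binom{n+p}{p}$ evaluations determine them. By Theorem 2, $O(D\log^4(D/\epsilon))$ comparisons find an $\epsilon$-optimal point. Applying the bound of Cohen-Addad et al. (2025) to a net of the ball gives $\tilde O(nD)$.

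*Hessian Lipschitz functions.* When a class has local structure, the transfer can be applied piece by piece, which avoids most of the loss. Fix $n$ and $\rho$, and divide a cube into subcubes of diameter $h$. On each subcube, $O(n^2)$ Taylor coefficients determine a $\rho$-Hessian Lipschitz function within $O(h^3)$. Theorem 2 therefore reaches accuracy $O(h^3\sqrt{\log(1/h)})$ on it with $O(\log^4(1/h))$ comparisons. Keeping the best output gives accuracy $\epsilon$ with $\tilde O(\epsilon^{-n/3})$ comparisons. Up to logarithms, this is the optimal rate for evaluations (Novak, 1988).

## 4 LOWER BOUNDS FOR COMPARISONS

In this section, we show that a single family of smooth functions attains both exchange rates. We work on the unit ball. Rescaling by absolute constants restores the normalization of Section 1.

### 4.1 A sketch hidden in a monotone function

**Theorem 4.** *For all integers $2\le K\le2^n$, there is a balanced class $\mathcal F_K$ of $O(1)$-Lipschitz, $O(1)$-smooth and $O(1)$-Hessian Lipschitz functions on $\mathbb B_1(0)\subset\mathbb R^n$ with the following properties.*

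1. *For every $\epsilon\le1/2$, a deterministic algorithm reaches accuracy $\epsilon$ with $O(\min\{K,\epsilon^{-2}\log^3K\})$ evaluations.*
2. *For every $\epsilon\le1/2$, a randomized algorithm does so with $O(\min\{K,\epsilon^{-1}\log^3K\})$ evaluations.*
3. *Every randomized algorithm that reaches accuracy $1/2$ by comparisons makes at least $K/3-1/2$ queries.*

*Proof.* **Construction.** In any dimension, let $\beta(z)=(1-\|z\|^2)_+^3$. This function is $2$-Lipschitz, and its Hessian is bounded and Lipschitz.

Choose $c_1,\dots,c_K\in\mathbb B_{1/4}(-e_1/2)$ at pairwise distances at least $1/8$. This is possible because a maximal such set has at least $2^n$ points, by comparing volumes. Let the *well* $V_i$ be the open ball of radius $1/16$ around $c_i$. The wells are disjoint and lie in $\mathbb B_1(0)\cap\{x_1<0\}$.

List the residue classes of $\{1,\dots,K\}$ modulo $q$, for all $q\le K$, as $R_1,\dots,R_J$, where $J=K(K+1)/2$. Define

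$$t_j=\frac12+\frac{2j-1}{4J},\qquad \chi_j(t)=\frac{\beta(4J(t-t_j))}{16J^3},\qquad \phi_i(t)=t_+^3+\sum_{j:\,i\in R_j}\chi_j(t).$$

The $\chi_j$ are nonzero on disjoint subintervals of $(1/2,1)$, and $|\chi_j'|\le1/2$. The derivative of $t^3$ is at least $3/4$ there. Hence every $\phi_i$ is zero on $[-1,0]$ and strictly increasing on $[0,1]$. Set

$$f_i(x)=\phi_i(x_1)-\beta(16(x-c_i)),\qquad \mathcal F_K=\Big\{\sum_{i\le K}a_if_i:\|a\|_1\le1\Big\}.$$

The factor $J^{-3}$ makes all three regularity constants absolute.

**Evaluations.** Let $f=\sum_ia_if_i$. Since $f(c_i)=-a_i$, $K$ evaluations determine $f$. We may therefore assume $\epsilon\ge1/K$. Observe that

$$f(e_1)=\sum_ia_i,\qquad f(t_je_1)=t_j^3f(e_1)+\frac1{16J^3}\sum_{i\in R_j}a_i.\tag{2}$$

Once $f(e_1)$ is known, at most $q$ evaluations therefore give all the sums

$$a_i^{(q)}=\sum_{l\equiv i\ (\mathrm{mod}\ q)}a_l .$$

For $q>K$, the nonempty classes are singletons, and we read the classes modulo $K$ instead.

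We estimate $a$ from these sums as in the sketches of Ganguly & Majumder (2007) and Cormode & Muthukrishnan (2005). Let $\eta=\epsilon/2$ and $\ell=\lceil4\log K/\eta\rceil$. Let $q$ be uniform among the first $\ell$ primes, each of which is $O(\ell\log\ell)$. A positive integer below $K$ has at most $\log K$ prime factors, so

$$\mathbb E_q\big|a_i^{(q)}-a_i\big|\le\frac{\log K}{\ell}\|a\|_1\le\frac\eta4.\tag{3}$$

Averaging over all $\ell$ primes gives $\hat a$ with $\|\hat a-a\|_\infty\le\eta$, using $O(\ell^2\log\ell)$ evaluations.

Alternatively, by Markov's inequality, one random prime estimates a given $a_i$ within $\eta$ with probability at least $3/4$. Take coordinatewise medians over $O(\log K)$ independent primes. By Hoeffding's inequality and a union bound, $\|\hat a-a\|_\infty\le\eta$ with probability at least $2/3$. This uses $O(\ell\log\ell\log K)$ evaluations.

Now define

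$$\hat f(x)=f(e_1)(x_1)_+^3+\sum_i\hat a_i\big(f_i(x)-(x_1)_+^3\big).$$

Inside a well, $|\hat f-f|\le\eta$. Elsewhere, $|\hat f-f|\le K\eta/(16J^3)\le\eta$. A minimizer of $\hat f$ is therefore $\epsilon$-optimal for $f$. Since $\log\ell=O(\log K)$, the first two claims follow.

**Comparisons.** Let the oracle answer $1$ at equality. For $x,y\notin V_i$,

$$f_i(x)\ge f_i(y)\iff(x_1)_+\ge(y_1)_+ .$$

Fix the random seed of an algorithm with $Q$ queries, and answer its queries by the rule on the right. Its query points and its output meet at most $2Q+1$ wells. For every other well $V_i$, the run on $f_i$ is identical. The output then has a nonnegative value, while $\min f_i=-1$. For uniformly random $i$, the success probability is thus at most $(2Q+1)/K$. This must be at least $2/3$. □

The separation does not rely on unlimited precision. By (2), $O(\log(K/\epsilon))$ bits of each evaluation suffice.

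### 4.2 Optimality of the exchange rates

Take $n=\lceil\log K\rceil$ in Theorem 4.

*The losses in Theorems 2 and 3.* Let $K$ be an arbitrarily large fixed power of $m$. Then $m$ evaluations reach accuracy $\tilde O(m^{-1/2})$ deterministically and $\tilde O(m^{-1})$ with randomization. In contrast, $o(K)$ comparisons cannot reach accuracy $1/2$.

*The exponents in Table 1.* For $0\le r\le2$, we have $\min\{K,\eta^{-2}\}\le K^{1-r/2}\eta^{-r}$. So at $\epsilon=1/2$, the deterministic hypothesis holds with $M=O(K^{1-r/2}\log^3K)$. For $r<2$, the number of comparisons required is

$$\Omega(K)=\tilde\Omega\big(M^{2/(2-r)}\big).$$

Likewise, for $0\le r\le1$, we have $\min\{K,\eta^{-1}\}\le K^{1-r}\eta^{-r}$. The randomized hypothesis holds with $M=O(K^{1-r}\log^3K)$, and for $r<1$ the number required is $\tilde\Omega(M^{1/(1-r)})$.

*The thresholds.* At $r=2$ and $r=1$, respectively, choosing $K=2^n$ gives $M=O(n^3)$ and requires $\Omega(2^n)$ comparisons. The same class satisfies the hypotheses for every larger $r$.

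Finally, both parts of the definition of a balanced class are needed.

**Proposition 1.** *There is a convex class of smooth functions on $\mathbb B_1(0)$ for which $O(n^3)$ deterministic evaluations find an exact minimizer, while accuracy $1/4$ requires $\Omega(2^n)$ comparisons. The same holds for a class closed under negation.*

*Proof.* Let $n\ge2$ and $K=2^n$. For the class $\{\pm f_1,\dots,\pm f_K\}$, estimating the coefficients within $1/8$ identifies the function. The lower bound of Theorem 4 applies unchanged.

For the convex class $\frac12f_K+\mathrm{conv}\{f_1,\dots,f_{K-1}\}$, the coefficients are nonnegative and sum to $3/2$. The minimum is attained at a center $c_i$ with the largest coefficient, and this coefficient is at least $1/2$. Use the first inequality in (3) to estimate all coefficients within $1/8$. At most six estimates are at least $3/8$, and evaluating the corresponding centers finds a minimizer.

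Outside $V_i$, the function $\frac12f_K+f_i$ is at least $-1/2$ and orders points exactly as $f_K$ does. Its minimum is $-1$. The counting argument of Theorem 4 therefore applies with $K-1$ wells. □

## A THE APPROXIMATE SIEVE

We adapt the sieve of Kane et al. (2017) and Cohen-Addad et al. (2025). We allow an error $\alpha$, and we replace their random sample by a hitting set, as in Chazelle & Matoušek (1996).

For a nonempty list $B=(b_1,\dots,b_j)$, define

$$U(B)=\{y\in X:\text{some } g\in\mathcal F\text{ has } g(b_1)\le\dots\le g(b_j)\text{ and } g(y)<g(b_1)-\alpha\}.$$

No entry of $B$ lies in $U(B)$, and appending entries can only shrink $U(B)$. Call $B$ a *chain* if $b_{i+1}\in U(b_1,\dots,b_i)$ for every $i<j$.

**Lemma 5.** *A chain has at most $E(\alpha)+1$ entries.*

*Proof.* We show that the consecutive pairs of a chain are independent. Let $g$ witness $b_{i+1}\in U(b_1,\dots,b_i)$, and let $s=g(b_i)-g(b_1)\ge0$. The earlier increments of $g$ are nonnegative and sum to $s$, so their squares sum to at most $s^2$. Also, $g(b_i)-g(b_{i+1})>s+\alpha$.

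The function $\frac{\alpha}{s+\alpha}g$ lies in $\mathcal F$. Its squared earlier increments sum to at most $\alpha^2$, and its difference on $(b_i,b_{i+1})$ exceeds $\alpha$. □

> **Algorithm 3:** Sieve$(Y)$
> 1. Set $Z\leftarrow Y$.
> 2. While $Z\ne\emptyset$:
>    - Choose a smallest nonempty $S\subseteq Z$ that meets $U(B)$ for every chain $B$ with entries in $Z$ and $|U(B)\cap Z|>|Z|/2$.
>    - Sort $S$ so that $f(s_1)\le f(s_2)\le\cdots$, and record $s_1$.
>    - Set $B\leftarrow(s_1)$. For $i=2,\dots,|S|$, append $s_i$ to $B$ if $s_i\in U(B)$.
>    - Set $Z\leftarrow Z\cap U(B)$.
> 3. Return the best recorded point.

*Proof of Lemma 3.* By Lemma 5, there are at most $N^{k+2}$ chains with entries in $Z$. Each set that $S$ must meet contains more than half of $Z$. By averaging, some point of $Z$ lies in more than half of the sets not yet met. Greedy selection therefore shows that $|S|=O(k\log N)$. Since also $|S|\le N$, sorting costs $O(k\log^2N)$ comparisons. The other steps in a round use no queries.

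The list $B$ built in a round is a chain, and $U(B)\cap S=\emptyset$. Indeed, each point of $S$ is either an entry of $B$ or was already outside $U$ of a prefix of $B$. By the choice of $S$, this forces $|U(B)\cap Z|\le|Z|/2$. So there are at most $1+\log N$ rounds, and the total cost is $O(k\log^3N)$.

Finally, $f$ is nondecreasing along $B$. Hence every point $y$ removed in that round satisfies $f(y)\ge f(s_1)-\alpha$. Every point of $Y$ is eventually removed, so the output has value at most $\min_Yf+\alpha$. □

## B PROOF OF THEOREM 3

**Parameters.** For a positive integer $k$, put

$$\lambda=\ln(1+12k^2/\epsilon^2),\qquad s=240\sqrt{n\lambda},\qquad \Gamma=50s^2m,\qquad \alpha=264k\epsilon/s .$$

Let $k$ be the least positive integer with $k\ge14\Gamma\lambda$. Then

$$k=O(nm\log^2(nm/\epsilon)),\qquad s\le\sqrt k,\qquad \epsilon\le\alpha=O\big(\sqrt n\,m\epsilon\log^2(nm/\epsilon)\big).$$

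As in Theorem 2, it suffices to prove that $E(\alpha)<k$. Suppose not, and take $\Phi$ and $T$ from Lemma 4. The set $T$ is compact and symmetric.

**Step 1: a spread-out signal.** Choose a probability measure $\mu$ on $T$ that maximizes $\det A$, where

$$A=\frac{\alpha^2}9I+\Gamma\,\mathbb E_{t\sim\mu}[tt^\top].$$

The convex hull of $\{tt^\top:t\in T\}$ is compact, so a finitely supported maximizer exists. Differentiating $\ln\det A$ towards each point mass shows that

$$\sigma^2:=\max_{t\in T}t^\top A^{-1}t=\mathbb E_{t\sim\mu}[t^\top A^{-1}t].\tag{4}$$

We claim that $\sigma\ge1$. Otherwise, $\mathrm{tr}\big(I-\frac{\alpha^2}9A^{-1}\big)=\Gamma\sigma^2<\Gamma$, so at most $2\Gamma$ eigenvalues of $A$ exceed $2\alpha^2/9$. Let $W$ be the span of their eigenvectors. Every $t\in T$ then satisfies

$$\mathrm{dist}(t,W)^2\le\frac{2\alpha^2}9\,t^\top A^{-1}t<\frac{\alpha^2}4 .$$

This contradicts Lemma 4, since $7\dim W\cdot\ln(1+k^2/\alpha^2)\le14\Gamma\lambda\le k$.

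Put $H=\sigma^{-1}A^{-1/2}$, $\Psi=H\Phi$ and $T'=HT$. Then $\|H\|\le3/\alpha$, and $T'$ lies in the unit ball. Let $u=Ht$ with $t\sim\mu$. By (4) and the definition of $A$,

$$u\in T',\qquad\|u\|=1,\qquad\mathbb E[uu^\top]\preceq I/\Gamma.\tag{5}$$

**Step 2: the noise.** Let $\xi\sim\mathcal N(0,I_k)$ be independent of $u$. The set $X$ contains an $\alpha/(6k)$-net of size at most $(1+12k/\alpha)^n\le e^{n\lambda}$, and $\Psi$ is $(3\sqrt k/\alpha)$-Lipschitz. So $T'$ contains a $(1/\sqrt k)$-net of size at most $e^{2n\lambda}$. The standard bound on a maximum of Gaussians gives

$$\mathbb E\max_{v\in T'}\langle\xi,v\rangle\le2\sqrt{n\lambda}+1\le s/80 .$$

By the symmetry of $T'$ and Markov's inequality, the following event has probability at least $1-\frac1{10}-\frac1{100}=0.89$:

$$\max_{v\in T'}|\langle\xi,v\rangle|\le s/8\qquad\text{and}\qquad\|\xi\|\le10\sqrt k.\tag{6}$$

**Step 3: optimization reveals the signal.** Let

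$$z=\xi+su,\qquad\theta=\frac{\alpha}{33k},\qquad f=\theta\langle z,\Psi(\cdot)\rangle .$$

Under (6), we have $\|z\|\le11\sqrt k$ and hence $\|\theta Hz\|\le1/\sqrt k$. So $f\in\mathcal F$ by Lemma 4.

Run the promised algorithm independently on $-f$ and on $f$, obtaining $\hat x$ and $\hat y$. On answers inconsistent with $\mathcal F$, we let it stop within $m$ queries and output any point of $X$. Put $\hat v=\Psi(\hat x)-\Psi(\hat y)\in T'$. Given any $(\xi,u)$ satisfying (6), both runs succeed with probability at least $4/9$. In that case,

$$\langle z,\hat v\rangle\ge\max_{v\in T'}\langle z,v\rangle-\frac{2\epsilon}\theta\ge\langle z,u\rangle-\frac s4\ge\frac{5s}8 .$$

Using (6) once more gives $\langle u,\hat v\rangle\ge1/2$. Therefore

$$\Pr[\langle u,\hat v\rangle\ge1/2]\ge0.89\cdot\tfrac49>0.39.\tag{7}$$

**Step 4: evaluations cannot reveal the signal.** Let $\mathbb P_1$ be the joint law of $u$, the random seeds and the answers in Step 3. Let $\mathbb P_0$ be the same law with $z=\xi$. Under $\mathbb P_0$, the vector $u$ is independent of the seeds and the answers. By (5) and Markov's inequality,

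$$\mathbb P_0[\langle u,\hat v\rangle\ge1/2]\le4/\Gamma\le0.1 .$$

Each answer is the inner product of $z$ with a vector determined by the seeds and the earlier answers. By Gram–Schmidt orthogonalization, these vectors may be replaced by at most $2m$ adaptively chosen orthonormal vectors $v_i$. Given $u$ and the past, $\langle z,v_i\rangle$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(s\langle u,v_i\rangle,1)$ under $\mathbb P_1$. The chain rule, independence under $\mathbb P_0$, and (5) give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac{s^2}2\,\mathbb E_0\sum_i\langle u,v_i\rangle^2\le\frac{s^2m}\Gamma=\frac1{50}.$$

By Pinsker's inequality, the two laws are within $0.1$ in total variation. Hence $\mathbb P_1[\langle u,\hat v\rangle\ge1/2]\le0.2$, contradicting (7).

Thus $E(\alpha)<k$, and Theorem 1 gives the stated accuracy and number of comparisons. □
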